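# Sharp efficiency guarantees for doubly robust win statistics under working independence in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust win statistics for cluster-randomized trials predict a censored participant's outcome from that participant's own history. Because they ignore the outcomes of other cluster members, they generally miss the semiparametric efficiency bound, which has no closed form. We ask how large the loss can be.

Suppose that death is prioritized over one nonfatal event and that cluster members share a proportional frailty, as they do under nested Archimedean copulas. For $N$ homogeneous, independently censored members, we prove that the variance is at most $1+c(1-p)/(Np)$ times the bound, where $p$ is the probability of complete follow-up. The explicit constant $c$ equals one unless the event-free probability in an average cluster is below $e^{-2}$. The inequality holds for every frailty distribution, and neither the constant nor the threshold can be improved.

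Dependent censoring multiplies the excess by a design effect, and the efficiency can then fall to $p$. It can also fall to $p$ when cluster-specific hazards cross or when there are two nonfatal events. When independent censoring leaves no partial histories, the efficiency exceeds 77% for every cluster size, follow-up probability and shared cluster effect, and we determine the exact worst case.

## 1 Introduction

Win statistics compare a treated and a control participant on a hierarchy of outcomes, moving to a less important outcome only when the more important ones give no decision [1,2]. In cluster-randomized trials (CRTs), the comparisons can weight either clusters or participants equally [3,4]. Fang and Li [5] constructed doubly robust estimators of both targets for right-censored hierarchical endpoints. Like the related estimators of survival probabilities and while-alive rates [6,7], theirs correct for censoring one participant at a time.

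For independent participants this correction is optimal [8]. In a CRT, the events of other members also carry information about a censored participant's prognosis, and using that information optimally is a multivariate censoring problem. Even for two members, the familiar explicit estimators are efficient only at special distributions [9], and efficient estimators are defined implicitly [10] or rely on a dependence model [11]. The efficiency of working independence has been studied for uncensored regression [12], but those calculations do not account for partial histories.

Fang and Li characterized the efficiency bound by a projection and computed the gain from that projection for two binary outcomes. They suggested that the gains may be limited in practice. They also observed that unrestricted dependence permits no general bound, and that their example does not bound the gains under the copulas used in their simulations [5, Appendices C.6 and C.7]. This leaves a practical question: **under the dependence models used for these trials, how much precision could the other members' outcomes add?**

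We answer the question without computing the projection. Larger clusters offer more information to borrow, yet we show that the possible relative gain is at most of order $1/N$, uniformly in the strength of dependence. Under these models, substantial gains in large clusters require dependence among the *censoring* times. The proof has two steps.

1. We bound the variance from below by revealing the cluster effect to the analyst. This adapts an idea from the Godambe–Joshi bound in survey sampling [13].
2. We prove a sharp inequality comparing the predictive value of a frailty during follow-up with its predictive value at baseline. This step uses the representation of a hierarchical comparison by joint survival probabilities, which also underlies the analysis of Oakes [14].

Table 1 places the results in the literature.

**Table 1.** Efficiency results for censored clustered outcomes.

| Reference | Setting | Result |
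|---|---|---|
| Gill et al. [9] | Two survival times | Explicit estimators are efficient under complete independence. |
| van der Laan [10] | Two survival times | An implicitly defined estimator is efficient. |
| Fang et al. [6,7] | Survival and while-alive estimands | Working independence is noted to be inefficient in general. |
| Fang and Li [5] | Hierarchical win estimands | The bound is a projection, attained when both outcomes and censoring are independent within clusters. |
| This article | Hierarchical win estimands | The loss is bounded for every cluster size, with sharp constants. |

Section 2 defines the two variances being compared. Section 3 treats unrestricted outcome dependence, and Section 4 gives the guarantees under a shared cluster effect. Section 5 evaluates them numerically, and Section 6 discusses their scope. All proofs are in the appendices.

## 2 Win statistics under working independence

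### 2.1 Notation and estimands

Fix a restriction time $\tau$. Member $j$ of a cluster of size $N$ has a death time $D_j$ and nonfatal event times $T_j^1,\ldots,T_j^Q$, in order of priority. Let $\boldsymbol Y_j$ contain these times truncated at $\tau$, with an event precluded by death recorded as $\tau$. Write $\mathcal Y=(\boldsymbol Y_1,\ldots,\boldsymbol Y_N)$. The event history through time $t$ is $\mathcal H_j(t)$, and it determines $\boldsymbol Y_j$ at the resolution time $R_j=D_j\wedge\tau$.

We truncate the censoring time $C_j$ at $\tau$, so that $C_j=\tau$ means complete follow-up. The observed record $O_j$ consists of $R_j\wedge C_j$, the indicator $\mathbf 1(R_j\le C_j)$ and the history $\mathcal H_j(R_j\wedge C_j)$.

A comparison is decided at the first tier $q\in\{0,\ldots,Q\}$ on which two outcome vectors differ by more than a threshold $\delta_q\ge0$, and the later time wins. Let $h_+$ and $h_-$ indicate a win and a loss for the first argument. The estimands are $\lambda^\pm=\iint h_\pm\,dF_1dF_0$, where $F_s$ is the outcome distribution in arm $s$ under cluster or participant weighting.

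Up to sign, each of the win probability, loss probability, net benefit, log win ratio and log win odds has a gradient $(a_+,-a_-)$ in $(\lambda^+,\lambda^-)$ with $a_\pm\ge0$. Fix one of these summaries. The *win score* of a treated participant is

$$B_j=\int\{a_+h_+(\boldsymbol Y_j,\boldsymbol y)-a_-h_-(\boldsymbol Y_j,\boldsymbol y)\}\,F_0(d\boldsymbol y).\tag{1}$$

After a change of sign, the score of a control participant has the same form, with $F_1$ in place of $F_0$ and $a_\pm$ interchanged. Put $B_+=\sum_jB_j$.

From now on, probabilities are conditional on the arm and on the complete baseline cluster record $\boldsymbol L$, which includes $N$. We exclude the trivial case in which all scores are constant.

**Assumption 1 (Covariate dependent censoring).** The vector $(C_1,\ldots,C_N)$ is independent of $\mathcal Y$. Each $K_j(t)=\mathbb P(C_j\ge t)$ is continuous on $[0,\tau]$, and $p=\min_jK_j(\tau)>0$.

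Censoring times may be dependent within a cluster. The *censoring design effect* $\kappa$ is the smallest constant, at least one, such that

$$\operatorname{Var}\Big\{\sum_jg_j(C_j)\Big\}\le\kappa\sum_j\operatorname{Var}\{g_j(C_j)\}$$

for all bounded $g_j$. It equals one for mutually independent censoring times, a case we call *independent censoring*. It equals $N$ when the cluster has a single censoring time. In general $\kappa\le1+(N-1)\rho_C$, where $\rho_C$ is the largest correlation between functions of two members' censoring times.

### 2.2 The practical variance and the efficiency bound

Let $\omega_j=d(1/K_j)$, a nonatomic measure on $[0,\tau]$ of mass at most $(1-p)/p$. For a bounded path $q$, define

$$\mathcal A_j[q]=\frac{q(C_j)}{K_j(C_j)}-\int_0^{C_j}q(t)\,\omega_j(dt).$$

Let $q_j(t)=\mathbb E\{B_j\mid\mathcal H_j(t)\}$. Since $q_j(t)=B_j$ for $t\ge R_j$, the quantity $\mathcal A_j[q_j]$ is a function of $O_j$. It is the augmented contribution of [5]. Call a square-integrable function $T$ of $(O_1,\ldots,O_N)$ *unbiased* if $\mathbb E(T\mid\mathcal Y)=B_+$, and set

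$$\mathcal V=\operatorname{Var}\Big\{\sum_j\mathcal A_j[q_j]\Big\},\qquad \mathcal B=\min_{T\text{ unbiased}}\operatorname{Var}(T).\tag{2}$$

We use the following result of Fang and Li [5, Theorem S2 and Appendices C.8 and C.10]. Under their regularity conditions and correct working models, the asymptotic variance of their estimator and the semiparametric bound are

$$\sigma^2_{\rm pr}=\sigma_L^2+\sum_{s=0}^1\mathbb E_{\boldsymbol L}\frac{e(\boldsymbol L)^2\,\mathcal V_s(\boldsymbol L)}{\pi_s(\boldsymbol L)},\qquad \sigma^2_{\rm eff}=\sigma_L^2+\sum_{s=0}^1\mathbb E_{\boldsymbol L}\frac{e(\boldsymbol L)^2\,\mathcal B_s(\boldsymbol L)}{\pi_s(\boldsymbol L)}.\tag{3}$$

Here $\sigma_L^2\ge0$ is a common baseline term and $\pi_s$ is the randomization probability. The weight $e$ is $1/N$ for the cluster-average target and the reciprocal of the mean cluster size for the individual-average target. Their projection removes exactly the functions with conditional mean zero given $\mathcal Y$, so it solves the minimization in (2).

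By (3), an inequality $\mathcal V\le(1+\epsilon)\mathcal B$ that holds for all baseline records in both arms implies $\sigma^2_{\rm pr}\le(1+\epsilon)\sigma^2_{\rm eff}$ for both targets. We therefore study $\mathcal V$ and $\mathcal B$, and call $\mathcal B/\mathcal V$ the efficiency.

## 3 Efficiency under unrestricted outcome dependence

Consider two predictions that use the other members:

$$q_j^-(t)=\mathbb E\{B_j\mid\mathcal H_j(t),O_1,\ldots,O_{j-1}\},\qquad q_j^+(t)=\mathbb E\{B_j\mid\mathcal H_j(t),(\boldsymbol Y_k)_{k\ne j}\}.$$

**Theorem 1 (Two-sided bound on the loss).** Under Assumption 1 and independent censoring,

$$\sum_j\int\mathbb E(q_j^--q_j)^2\,d\omega_j\ \le\ \mathcal V-\mathcal B\ \le\ \sum_j\int\mathbb E(q_j^+-q_j)^2\,d\omega_j.$$

Moreover, $\mathcal V=\mathcal B$ if and only if $\mathbb E\{B_j\mid\mathcal H_j(t),(O_k)_{k\ne j}\}=q_j(t)$ almost surely, for every $j$ and $\omega_j$-almost every $t$.

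The last condition is the conditional information identity of [5, Appendix C.6], where it is not shown to imply efficiency. Theorem 1 shows that it is necessary and sufficient under independent censoring. The proof is in Appendix A.

For exchangeable scores with intracluster correlation $\rho\ge0$ and independent censoring, comparison with the complete-data variance gives the elementary bound

$$\frac{\mathcal V}{\mathcal B}\le1+\frac{1-p}{p}\cdot\frac1{1+(N-1)\rho}\le\frac1p;\tag{4}$$

see (A.2). When $\rho$ is small, (4) leaves open the possibility that other members restore nearly everything lost to censoring. The next section shows that the numerator $1$ can be replaced by a constant multiple of $\rho$ under the usual frailty models.

## 4 Efficiency under a shared cluster effect

### 4.1 Proportional frailty

**Assumption 2 (Shared cluster effect).** There is a random element $Z$ given which $\boldsymbol Y_1,\ldots,\boldsymbol Y_N$ are independent.

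Since $Z$ only represents the law of $\mathcal Y$, we take $(\mathcal Y,Z)$ to be independent of the censoring times. Write $m_j(z)=\mathbb E(B_j\mid Z=z)$. Members are *homogeneous* if their outcomes are identically distributed given $Z$. In that case $\rho=\operatorname{Var}\{m_1(Z)\}/\operatorname{Var}(B_1)$.

**Assumption 3 (Proportional frailty).** There is at most one nonfatal event, $\delta_0=0$, and $Z>0$. The death time and the latent nonfatal event time satisfy

$$\mathbb P(D_j>d,\,T_j>u\mid Z=z)=e^{-zG_j(d,u)},\qquad 0\le d,u\le\tau,$$

and the right side is a survival function for every $z>0$. Each $G_j$ is continuous, vanishes at $(0,0)$, and is continuously differentiable in $u$ for $u>0$.

The distribution of $Z$ is unrestricted. With smooth positive baseline hazards, the assumption covers all the nested copulas of [5, Table 2]. To see this, let $\psi_B$ and $\psi_W$ be the outer and inner generators. Take $Z$ with Laplace transform $\psi_B$, and let $G_j$ be $\psi_B^{-1}$ applied to member $j$'s joint survival function. The nesting condition makes $\exp(-z\,\psi_B^{-1}\circ\psi_W)$ a Laplace transform for every $z>0$, as required [15,16]. Assumptions 2 and 3 describe the true distribution only, and $\mathcal B$ remains the nonparametric bound.

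Define the frailty $z_*$ of an *average cluster* by $\sum_jm_j(z_*)=\mathbb E(B_+)$, and put $\ell=z_*\max_jG_j(\tau,\tau)$. Thus $e^{-\ell}$ is the smallest event-free probability among the members of an average cluster. Let

$$c(\ell)=\max_{0\le\theta\le1}\theta^2e^{\ell(1-\theta)}=\begin{cases}1,&\ell\le2,\\[2pt] 4e^{\ell-2}/\ell^2,&\ell>2.\end{cases}$$

**Theorem 2 (Efficiency guarantee).** Under Assumptions 1 to 3,

$$\mathcal V-\mathcal B\le\kappa\,c(\ell)\,\frac{1-p}p\sum_j\mathbb E\{m_j(Z)-m_j(z_*)\}^2.\tag{5}$$

(i) For homogeneous members,

$$\frac{\mathcal V}{\mathcal B}\le1+c(\ell)\,\frac{1-p}p\cdot\frac{\kappa\rho}{1+(N-1)\rho}\le1+c(\ell)\,\frac{1-p}p\cdot\frac\kappa N.\tag{6}$$

These inequalities also hold with $c(\ell)$ replaced by $2/S_\tau$, where $S_\tau$ is the marginal probability of being event-free at $\tau$.

(ii) If $G_j\le\gamma G_k$ for all $j,k$, and $\beta=\max\{\gamma,e^{\ell(1-1/\gamma)}\}$, then

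$$\frac{\mathcal V}{\mathcal B}\le1+c(\ell)\,\frac{1-p}p\cdot\frac\kappa N\cdot\frac{(1+\beta)^2}{4\beta}.$$

The proof is in Appendix B. A weak frailty has little to reveal about a censored member. A strong frailty reveals more, but it also creates between-cluster variance that no censoring correction removes. Theorem 2 shows that the recoverable variance is at most of order $\kappa/N$ times the between-cluster variance. The bound is uniform in $\rho$, so it covers the regime in which $N\rho$ is of order one. There censoring has a substantial cost, but under independent censoring almost none of it can be recovered in large clusters.

### 4.2 Sharpness

**Theorem 3 (Sharpness).** Fix $p\in(0,1)$ and $\eta>0$, and consider homogeneous members under Assumptions 1 to 3.

(i) For every $\ell>0$, there is a model with these values of $\ell$ and $p$, and with independent censoring, for which

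$$\lim_{N\to\infty}N\Big(\frac{\mathcal V}{\mathcal B}-1\Big)>c(\ell)\frac{1-p}p-\eta.$$

(ii) Take any outcome model with $\rho>0$ and $G_1(t,t)>0$ for $t>0$. Divide the cluster into $k$ equal blocks. Give each block one censoring time, independently across blocks, so that $\kappa=N/k$. There is a censoring distribution with $K(\tau)=p$ for which

$$\lim_{N\to\infty}\frac{\mathcal V}{\mathcal B}>1+\frac{1-p}{kp}-\eta.$$

Part (i) shows that $c(\ell)$ cannot be lowered at any $\ell$, so $e^{-2}$ is the exact threshold for $c=1$. Part (ii) shows that the factor $\kappa$ is necessary. With one censoring time per cluster, the efficiency can approach $p$ under any nondegenerate copula covered by Assumption 3. The proof is in Appendix C.

### 4.3 Other dependence structures

Proportionality can be relaxed for a single survival outcome, but a shared cluster effect alone does not give a loss of order $1/N$.

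**Theorem 4 (Scope of the guarantee).** Consider homogeneous members under Assumptions 1 and 2.

(i) Let $Q=0$ and let $Z$ be real. Suppose that $S_z(t)=\mathbb P(D_j>t\mid Z=z)$ is positive and continuous on $[0,\tau]$, with $S_z(0)=1$. If $S_z(d)/S_z(t)$ is nonincreasing in $z$ whenever $t\le d\le\tau$, then (6) holds with $c(\ell)$ replaced by $1/S_\tau$.

(ii) Under independent censoring, $\mathcal V/\mathcal B$ can be arbitrarily close to the elementary bound $1/p$, with $N$ arbitrarily large, in each of the following classes:

- (a) $Q=0$, with a binary cluster effect whose two hazards cross;
- (b) $Q=2$, with zero thresholds and a conditional joint survival function of the proportional form $e^{-zG}$.

Part (i) covers any cluster effect that orders the hazards, including the one-factor Gaussian copula. Part (ii)(b) shows that the restriction to one nonfatal event in Assumption 3 is essential when within-participant dependence is unrestricted. Two nonfatal events may be either a coincidence or a sign of severe disease, and the other members' event rates help distinguish the two. The proofs are in Appendices B and C.

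### 4.4 Censoring without partial histories

In the two-member example of [5, Appendix C.7], each outcome is either observed or entirely missing. In our notation, this is the case when all censoring before $\tau$ precedes some fixed time and all events follow it. A guarantee then holds for every shared cluster effect and every hierarchy, with no lower bound on $p$.

**Theorem 5 (A universal constant).** In this setting, suppose that Assumptions 1 and 2 hold, members are homogeneous, and $K_j(\tau)=p$ for all $j$. Let $n$ be the number of members with complete follow-up. Then

$$\frac{\mathcal V}{\mathcal B}\le\frac{\mathbb P(n>0)\,\mathbb E(n^2)}{(\mathbb En)^2}.$$

Under independent censoring, the right side is $\{1+(1-p)/(Np)\}\{1-(1-p)^N\}$, and it is approached as $\rho\to1$. Its supremum over $N$ and $p$ is

$$\max_{x>0}\,(1+1/x)(1-e^{-x})=1.2984\ldots$$

The first bound is Kish's weighting effect [17] for the nonzero observed cluster sizes. Under independent censoring, the efficiency always exceeds 77%, and for two members it is at least $8/9$. The proof is in Appendix D.

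## 5 Numerical illustration

Table 2 evaluates (6) for homogeneous members with $\ell\le2$. Its entries are lower bounds on efficiency, rounded down.

**Table 2.** Guaranteed efficiency (%) of the working independence estimator.

| $p$ | $N$ | Independent censoring, $\rho=0.05$ | Independent censoring, any $\rho$ | One censoring time, $\rho=0.05$ | One censoring time, any $\rho$ |
|---|---|---|---|---|---|
| 0.7 | 5 | 98.2 | 92.1 | 91.8 | 70.0 |
| 0.7 | 20 | 98.9 | 97.9 | 81.9 | 70.0 |
| 0.7 | 60 | 99.4 | 99.2 | 75.4 | 70.0 |
| 0.4 | 5 | 94.1 | 76.9 | 76.1 | 40.0 |
| 0.4 | 20 | 96.2 | 93.0 | 56.5 | 40.0 |
| 0.4 | 60 | 98.1 | 97.5 | 46.7 | 40.0 |

If $\ell\le2$ and members' conditional cumulative hazards differ by a factor of up to four, Theorem 2(ii) multiplies the excess variance allowed in the "any $\rho$" columns by at most 1.68.

The CRT simulations in [5] use a nested Gumbel copula, zero thresholds and independent censoring. Inequality (5) therefore applies to them with $\kappa=1$ at every baseline record.

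## 6 Discussion

Under the copula models proposed for hierarchical endpoints in CRTs, an efficient joint analysis has little to gain when clusters are moderately large, members have comparable risks and dropout is independent. Joint modeling may be worthwhile when follow-up ends together for many members, for example when a practice withdraws or sites open at different times. The dependence among censoring times is therefore the first thing to examine before undertaking it.

The proof applies to any bounded monotone score of the restricted death time. Theorem 2 thus also covers the survival and restricted mean estimators of [6]. For the survival probability at $\tau$ with homogeneous members, $\ell=-\log S_\tau$. With independent and identically distributed censoring, the pooled Kaplan–Meier estimator consequently has efficiency at least $Np/(Np+1-p)$ under every proportional frailty distribution whenever $S_\tau\ge e^{-2}$.

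The results concern asymptotic variances under correct working models. They do not limit the gains from treating a regression or copula model as known. Theorem 2 does not cover the tie probability or a positive threshold for death in a hierarchy. Its sharpness is established as $N\to\infty$, and we have determined the exact worst case at each fixed $N$ only in the setting of Theorem 5.

## Appendix A. Variance identities

Every conditional prediction of $B_j$ is taken in a bounded, jointly measurable version that equals $B_j$ after resolution. Conditioning on $\mathcal Y$ in (2) gives $\mathcal B\ge\operatorname{Var}(B_+)$.

### A.1 One participant

For a bounded nonrandom path $q$,

$$\mathbb E\mathcal A_j[q]=q(\tau),\qquad\operatorname{Var}\mathcal A_j[q]=\int\{q(t)-q(\tau)\}^2\,\omega_j(dt).\tag{A.1}$$

Indeed, $\mathcal A_j[1]=1$. For $g=q-q(\tau)$, we have $\mathcal A_j[g]=\int(g/K_j)\,dM_j$, where $M_j$ is the counting process martingale of censoring before $\tau$. The martingale isometry gives (A.1).

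Under independent censoring, applying (A.1) conditionally on $\mathcal Y$ yields

$$\mathcal V=\operatorname{Var}(B_+)+\sum_j\int\mathbb E(B_j-q_j)^2\,d\omega_j.\tag{A.2}$$

Since $\mathbb E(B_j-q_j)^2\le\operatorname{Var}(B_j)$, this proves (4).

### A.2 Revealing the cluster effect

Write $q_j(t,Z)=\mathbb E\{B_j\mid\mathcal H_j(t),Z\}$ and $\mathcal D_j(t)=\mathbb E\{q_j(t,Z)-q_j(t)\}^2$.

**Lemma A1.** Under Assumptions 1 and 2, let $T^Z=\sum_j\mathcal A_j[q_j(\cdot,Z)]$. Every square-integrable function $T$ of $(O_1,\ldots,O_N,Z)$ with $\mathbb E(T\mid\mathcal Y,Z)=B_+$ satisfies

$$\operatorname{Var}(T)=\operatorname{Var}(T^Z)+\mathbb E(T-T^Z)^2.$$

Consequently,

$$\mathcal V-\mathcal B\le\kappa\sum_j\int\mathcal D_j\,d\omega_j.\tag{A.3}$$

*Proof.* Let $U_j=B_j/K_j(\tau)-\int_0^\tau q_j(t,Z)\,\omega_j(dt)$ and $U=\sum_jU_j$. For fixed $s\le\tau$, iterated expectation gives

$$\begin{aligned}\mathbb E\{U_j\mid\mathcal H_j(s),Z\}&=\frac{q_j(s,Z)}{K_j(\tau)}-\int_0^sq_j(t,Z)\,\omega_j(dt)-q_j(s,Z)\Big\{\frac1{K_j(\tau)}-\frac1{K_j(s)}\Big\}\\&=\frac{q_j(s,Z)}{K_j(s)}-\int_0^sq_j(t,Z)\,\omega_j(dt).\end{aligned}$$

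Let $\mathcal G$ be generated by $Z$, all the $C_j$ and all the $\mathcal H_j(C_j)$. Members are independent given $Z$, and censoring is independent of $(\mathcal Y,Z)$. Hence $T^Z=\mathbb E(U\mid\mathcal G)$.

Since $T$ is $\mathcal G$-measurable and $U$ is a function of $(\mathcal Y,Z)$,

$$\mathbb E(TT^Z)=\mathbb E(TU)=\mathbb E(B_+U).$$

By (A.1), the same equality holds with $T^Z$ in place of $T$. Thus $T-T^Z$ has mean zero and is orthogonal to $T^Z$, which proves the variance identity.

It follows that $\mathcal B\ge\operatorname{Var}(T^Z)$, and so

$$\mathcal V-\mathcal B\le\mathbb E\Big(\sum_j\mathcal A_j[q_j-q_j(\cdot,Z)]\Big)^2.$$

Given $(\mathcal Y,Z)$, the $j$th summand is a bounded function of $C_j$ with mean zero. The definition of $\kappa$ and (A.1) give (A.3). ∎

### A.3 Proof of Theorem 1

Given $\mathcal Y$, the variables $\mathcal A_j[q_j^-]-B_j$ are martingale differences with respect to $C_1,\ldots,C_N$. Therefore $\sum_j\mathcal A_j[q_j^-]$ is unbiased, and

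$$\mathcal B\le\operatorname{Var}(B_+)+\sum_j\int\mathbb E(B_j-q_j^-)^2\,d\omega_j.\tag{A.4}$$

Conversely, let $T$ be unbiased and put $T_j=\mathbb E(T\mid\mathcal Y,C_j)-\sum_{k\ne j}B_k$. Because the censoring times are independent, $T_j$ is a function of $O_j$ and $(\boldsymbol Y_k)_{k\ne j}$. It satisfies $\mathbb E(T_j\mid\mathcal Y)=B_j$. Apply Lemma A1 to the single member $j$, with $Z=(\boldsymbol Y_k)_{k\ne j}$. After subtracting $\operatorname{Var}(B_j)$, we obtain

$$\mathbb E\operatorname{Var}(T_j\mid\mathcal Y)\ge\int\mathbb E(B_j-q_j^+)^2\,d\omega_j.$$

The Hájek projection gives $\operatorname{Var}(T\mid\mathcal Y)\ge\sum_j\operatorname{Var}(T_j\mid\mathcal Y)$. Hence

$$\mathcal B\ge\operatorname{Var}(B_+)+\sum_j\int\mathbb E(B_j-q_j^+)^2\,d\omega_j.$$

Subtract this inequality and (A.4) from (A.2), and use $\mathbb E(B_j-q_j)^2-\mathbb E(B_j-q_j^\pm)^2=\mathbb E(q_j^\pm-q_j)^2$. This proves the two-sided bound.

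If $\mathcal V=\mathcal B$, order the members so that $j$ is last. The lower bound then gives the stated identity.

Conversely, suppose the identity holds, and let $E$ be the event that all members other than $j$ are resolved. On $E$, their records are equivalent to their outcomes. Also, $\mathbb P(E\mid\mathcal Y)=\prod_{k\ne j}K_k(R_k)$ is a positive function of those outcomes. The conditional expectation in the identity therefore equals $q_j^+(t)$ on $E$. Thus $q_j^+(t)=q_j(t)$ on $E$, and hence almost surely by positivity. The upper bound vanishes. ∎

### A.4 Large clusters

**Lemma A2.** Fix a homogeneous model satisfying Assumptions 1 and 2, with independent and identically distributed censoring times. As $N\to\infty$,

$$\frac{\mathcal V-\mathcal B}N\to\int\mathcal D_1\,d\omega_1,\qquad\frac{\mathcal B}{N^2}\to\operatorname{Var}\{m_1(Z)\}.$$

*Proof.* The second limit follows from $\operatorname{Var}(B_+)\le\mathcal B\le\mathcal V$ and (A.2). For the first, (A.3) gives the upper bound.

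For the lower bound, we may replace $Z$ by the conditional law of $\boldsymbol Y_1$ given $Z$, which leaves $q_1(t,Z)$ unchanged. This law is a function of $O_1,O_2,\ldots$, because its value on a set $E$ is the almost sure limit of

$$\frac1n\sum_{j\le n}\frac{\mathbf 1(R_j\le C_j,\ \boldsymbol Y_j\in E)}{K_1(R_j)}.$$

For an additional member indexed by $0$, martingale convergence now gives $\mathbb E\{B_0\mid\mathcal H_0(t),O_1,\ldots,O_n\}\to q_0(t,Z)$ in $L^2$. By exchangeability, $\mathbb E\{q_j^-(t)-q_j(t)\}^2\to\mathcal D_1(t)$ as $j\to\infty$. Bounded convergence and the lower bound of Theorem 1 complete the proof. ∎

## Appendix B. The predictive value of a frailty

### B.1 Representation of scores and predictions

Work under Assumption 3 and omit the member index. Write $\mathbb E_z$ and $\mathbb P_z$ for expectation and probability at frailty $z$. Define

$$\mathcal X=\{(d,0):0\le d\le\tau\}\cup\{(\tau,u):0\le u\le\tau\},\qquad E_{(d,u)}=\{D>d,\ T>u\}.$$

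Fix a comparison outcome $\boldsymbol y=(y^0,y^1)$. By continuity of $G$, the following identities hold $\mathbb P_z$-almost surely.

- If $y^0<\tau$, both $h_+(\boldsymbol Y,\boldsymbol y)$ and $1-h_-(\boldsymbol Y,\boldsymbol y)$ are the indicator of $E_{(y^0,0)}$.
- If $y^0=\tau$, then $1-h_-$ is the indicator of $E_{(\tau,(y^1-\delta_1)_+)}$. Also, $h_+$ is the indicator of $E_{(\tau,y^1+\delta_1)}$ when $y^1+\delta_1<\tau$, and is zero otherwise.

Integrating in (1) gives a constant $b_0$ and a finite nonnegative measure $\mu$ on $\mathcal X$, both common to all members, such that

$$B=b_0+\int\mathbf 1(E_x)\,\mu(dx),\qquad m(z)=b_0+\int e^{-zG(x)}\mu(dx).\tag{B.1}$$

Unless all scores are constant, $\sum_jm_j$ is continuous and strictly decreasing. Thus $z_*$ exists and is unique.

Letting $z\downarrow0$ in the rectangle inequality for $e^{-zG}$ shows that $G$ is submodular:

$$G(x\vee x')+G(x\wedge x')\le G(x)+G(x').$$

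In particular, $\partial_uG(d,u)$ is nonincreasing in $d$. We claim that for $x=(d,u)\in\mathcal X$,

$$\mathbb P_z\{E_x\mid\mathcal H(t)\}=\alpha e^{-zg},\qquad0\le\alpha\le1,\quad0\le g\le G(x),\tag{B.2}$$

where $\alpha$ and $g$ depend on $x$, $t$ and the history, but not on $z$. There are three cases.

1. After death, $E_x$ is determined. Take $\alpha=\mathbf 1(E_x)$ and $g=0$.
2. With no event by $t$, take $\alpha=1$ and $g=G(d\vee t,u\vee t)-G(t,t)$. Submodularity gives $g\le G(x)$.
3. For a participant alive at $t$ after a nonfatal event at $r\le t$, take
$$\alpha=\mathbf 1(r>u)\,\frac{\partial_uG(d\vee t,r)}{\partial_uG(t,r)},\qquad g=G(d\vee t,r)-G(t,r).$$
Histories with zero denominator are null for every $z$. We have $\alpha\le1$ and $g\le G(d\vee t,0)-G(t,0)\le G(x)$.

Equations (B.1) and (B.2) define $q(t,z)$ as a function of the history for all $z>0$ simultaneously.

### B.2 The main inequality

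**Lemma B1.** For all $t\le\tau$ and $z,z'>0$,

$$\mathbb E_z\{q(t,z)-q(t,z')\}^2\le c\{z'G(\tau,\tau)\}\,\{m(z)-m(z')\}^2.$$

*Proof.* Fix $x\in\mathcal X$ and write $a=G(x)$. If $a=0$, the prediction in (B.2) does not depend on $z$. Otherwise, put $\theta=g/a\in[0,1]$. We use the identity

$$(e^{-zg}-e^{-z'g})^2=4e^{-(z+z')g}\sinh^2\{(z-z')g/2\}$$

and the convexity bound $|\sinh(\theta v)|\le\theta|\sinh v|$. Since $\alpha\le1$,

$$\begin{aligned}\alpha^2(e^{-zg}-e^{-z'g})^2&\le\alpha e^{-zg}\cdot\theta^2e^{-z'a\theta}\cdot4\sinh^2\{(z-z')a/2\}\\&\le\alpha e^{-zg}\cdot c(z'a)\,e^{-z'a}\cdot4\sinh^2\{(z-z')a/2\}.\end{aligned}$$

Only the first factor in the last line is random, and $\mathbb E_z(\alpha e^{-zg})=\mathbb P_z(E_x)=e^{-za}$. Therefore

$$\mathbb E_z(\alpha e^{-zg}-\alpha e^{-z'g})^2\le c(z'a)\,(e^{-za}-e^{-z'a})^2.$$

The function $c$ is nondecreasing, and $a\le G(\tau,\tau)$. Minkowski's inequality gives

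$$\|q(t,z)-q(t,z')\|_{L^2(\mathbb P_z)}\le c\{z'G(\tau,\tau)\}^{1/2}\int|e^{-zG(x)}-e^{-z'G(x)}|\,\mu(dx).$$

The difference inside the integral has the same sign for all $x$. The integral therefore equals $|m(z)-m(z')|$. ∎

### B.3 Proof of Theorem 2

The variable $q_j(t)$ is the best mean square approximation to $q_j(t,Z)$ by a function of $\mathcal H_j(t)$. For fixed $z'$, the variable $q_j(t,z')$ is one such function. Lemma B1 thus gives

$$\mathcal D_j(t)\le c\{z'G_j(\tau,\tau)\}\;\mathbb E\{m_j(Z)-m_j(z')\}^2\qquad\text{for every }z'>0.\tag{B.3}$$

Taking $z'=z_*$ and substituting into (A.3) proves (5).

*Part (i).* Here $m_j(z_*)=\mathbb E(B_j)$, so the sum in (5) equals $N\rho\operatorname{Var}(B_1)$. Dividing by

$$\mathcal B\ge\operatorname{Var}(B_+)=N\{1+(N-1)\rho\}\operatorname{Var}(B_1)$$

proves (6).

For the alternative constant, note that $c(v)\le e^v$. Multiply (B.3) by $e^{-z'G_j(\tau,\tau)}$ and integrate $z'$ over the law of $Z$. This gives $S_\tau\mathcal D_j(t)\le2\operatorname{Var}\{m_j(Z)\}$, which we substitute into (A.3).

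*Part (ii).* Put $z_0=z\wedge z_*$ and $v=|z-z_*|$. Then

$$|e^{-zG_j(x)}-e^{-z_*G_j(x)}|=e^{-z_0G_j(x)}\{1-e^{-vG_j(x)}\}.$$

Compare this product for members $j$ and $k$.

- If $G_j(x)\ge G_k(x)$, the first factor is no larger for $j$, and the second is at most $\gamma$ times as large by concavity.
- If $G_j(x)<G_k(x)$, the second factor is no larger for $j$, and the first is at most $e^{\ell(1-1/\gamma)}$ times as large.

Hence the numbers $\Delta_j(z)=|m_j(z)-m_j(z_*)|$ satisfy $\Delta_j\le\beta\Delta_k$ for all $j,k$.

Let $a=\min_j\Delta_j$. Summing $(\beta a-\Delta_j)(\Delta_j-a)\ge0$ and then maximizing over $a$ gives the Pólya–Szegő inequality

$$\sum_j\Delta_j^2\le(1+\beta)a\sum_j\Delta_j-N\beta a^2\le\frac{(1+\beta)^2}{4\beta N}\Big(\sum_j\Delta_j\Big)^2.$$

All the $m_j$ are nonincreasing, so the definition of $z_*$ gives

$$\mathbb E\Big\{\sum_j\Delta_j(Z)\Big\}^2=\operatorname{Var}\Big\{\sum_jm_j(Z)\Big\}\le\operatorname{Var}(B_+)\le\mathcal B.$$

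Substitution into (5) completes the proof. ∎

### B.4 Proof of Theorem 4(i)

As in (B.1), $B=b_0+\int\mathbf 1(D>x)\,\mu(dx)$ with $\mu\ge0$ on $[0,\tau]$. After death, $q(t,Z)=q(t)$. On $\{D>t\}$, the prediction $q(t,z)$ equals

$$r(z)=b_0+\int\frac{S_z(x\vee t)}{S_z(t)}\,\mu(dx).$$

For $z<z'$, the ordering gives $S_z\ge S_{z'}$. For $x\ge t$, it follows that

$$0\le S_z(t)\Big\{\frac{S_z(x)}{S_z(t)}-\frac{S_{z'}(x)}{S_{z'}(t)}\Big\}\le S_z(x)-S_{z'}(x).$$

Integrating gives $0\le S_z(t)\{r(z)-r(z')\}\le m(z)-m(z')$. With $Z'$ an independent copy of $Z$, the pairwise formula for a weighted variance yields

$$\mathcal D(t)=\frac{\mathbb E[S_Z(t)S_{Z'}(t)\{r(Z)-r(Z')\}^2]}{2\,\mathbb ES_Z(t)}\le\frac{\operatorname{Var}\{m(Z)\}}{S_\tau}.$$

Apply (A.3) as in the proof of Theorem 2(i). ∎

## Appendix C. Extremal distributions

The examples have no covariates. In Sections C.1 and C.3 the control scores are constant, so $\mathcal V/\mathcal B$ in the treated arm equals $\sigma^2_{\rm pr}/\sigma^2_{\rm eff}$ for the net benefit. The same equality holds in Section C.2 when the two arms have the same distribution.

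### C.1 Proof of Theorem 3(i)

Let there be no nonfatal events, and let all controls survive through $\tau$. Up to an additive constant, the treated score is $\mathbf 1(D>\tau)$. Take $G(d,u)=\ell d/\tau$. For small $\epsilon>0$, define $Z$ by $e^{-\ell Z}=e^{-\ell}(1\pm\epsilon)$, with equally likely signs. Then $z_*=1$ and $\operatorname{Var}\{m(Z)\}=\epsilon^2e^{-2\ell}$.

Put $\theta=1-t/\tau$. Given $Z$, the probability of survival to $t$ is $e^{-\ell(1-\theta)}(1\pm\epsilon)^{1-\theta}$. On that event, $q(t,Z)=e^{-\ell\theta}(1\pm\epsilon)^\theta$. Consequently, uniformly in $t$,

$$\frac{\mathcal D(t)}{\operatorname{Var}\{m(Z)\}}=\theta^2e^{\ell(1-\theta)}+O(\epsilon).$$

Choose a continuous $K$ that falls from $1$ to $p$ on a short interval adjacent to the maximizing value of $t$. By Lemma A2,

$$N(\mathcal V/\mathcal B-1)\to\frac{\int\mathcal D\,d\omega}{\operatorname{Var}\{m(Z)\}}.$$

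This limit approaches $c(\ell)(1-p)/p$ as $\epsilon$ and the interval length tend to zero. ∎

### C.2 Proof of Theorem 3(ii)

Let $n=N/k$. Applying (A.1) to each block gives

$$\mathcal V=\operatorname{Var}(B_+)+k\int\mathbb E\Big[\sum_{j\le n}\{B_j-q_j(t)\}\Big]^2\omega(dt).$$

Conditional independence then yields

$$\frac{\mathcal V}{N^2}\to\operatorname{Var}\{m(Z)\}+\frac1k\int\mathbb E\big[m(Z)-\mathbb E\{q_1(t)\mid Z\}\big]^2\,\omega(dt).\tag{C.1}$$

To bound $\mathcal B$, apply $\mathcal A$ in each block to the prediction of the block total from all histories in that block. The result is observable. If some member is censored, the common censoring time is seen, and otherwise the prediction is constant from the last resolution onward. The sum over blocks is unbiased, so

$$\operatorname{Var}(B_+)\le\mathcal B\le\operatorname{Var}(B_+)+k\int\mathbb E\operatorname{Var}\Big\{\sum_{j\le n}B_j\,\Big|\,\mathcal H_1(t),\ldots,\mathcal H_n(t)\Big\}\,\omega(dt).$$

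For $t>0$, the event-free proportion in a block converges almost surely to $e^{-ZG(t,t)}$, which determines $Z$ continuously. The block mean of the scores converges to $m(Z)$. The integrand is therefore $o(n^2)$, and bounded convergence gives $\mathcal B/N^2\to\operatorname{Var}\{m(Z)\}$.

As $t\downarrow0$, the probability of any event by $t$ vanishes, so $q_1(t)\to\mathbb E(B_1)$ in $L^2$. The integrand in (C.1) then tends to $\operatorname{Var}\{m(Z)\}$. Concentrating $\omega$ near zero proves the assertion. ∎

### C.3 Proof of Theorem 4(ii)

Fix $0<t_1<t_2<t_3<\tau$ and take zero thresholds. All censoring before $\tau$ occurs in $(t_1,t_2)$, with the same distribution for every member. All controls die in $(t_3,\tau)$, and treated participants either die before $t_3$ or survive through $\tau$. The treated score is then an affine function of the survival indicator. Write $o_p=(1-p)/p$.

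*(a)* Let $\mathbb P(Z=1)=w=1-\mathbb P(Z=0)$, and put $s=w^2$. Participants survive with probability $s$ for either value of $Z$. Death times are uniform on $(t_2,t_3)$ if $Z=1$, and on $(0,t_1)$ if $Z=0$.

Take $B$ to be the survival indicator. Then $\operatorname{Var}(B_+)=Ns(1-s)$. For $t\in(t_1,t_2)$,

$$\mathbb E\{B-q(t)\}^2=s\Big\{1-\frac s{w+(1-w)s}\Big\},\qquad\mathbb E\{B-q(t,Z)\}^2=ws(1-s).$$

Equation (A.2) and Lemma A2 give

$$\lim_{N\to\infty}\frac{\mathcal V}{\mathcal B}=\frac{1+o_p\,w/\{w+(1-w)s\}}{1+o_p\,w},$$

which tends to $1+o_p=1/p$ as $w\to0$.

*(b)* Fix $M>1$ and put $a=M^{1/4}$. Let $Z=M$ with probability $M^{-3/2}$, and let $Z=1$ otherwise. Write $\zeta_r=\mathbb E(Z^r)$.

Given $Z=z$, each participant receives independent Poisson numbers of three types of shock, with means $z\epsilon$, $z\epsilon$ and $za\epsilon^2$.

- A shock of type 1 or 2 triggers the corresponding nonfatal event.
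- A shock of type 3 triggers both nonfatal events and death.

Trigger times are independent. They are uniform on $(0,t_1)$ for nonfatal events and on $(t_2,t_3)$ for death, and each event occurs at its first trigger. Joint survival is a Poisson void probability, so it has the form $e^{-zG}$.

Take $B$ to be the death indicator, and let $I$ indicate that both nonfatal events occur. Then $B\le I$. Rescale the two nonfatal times to $(0,1)^2$. As $\epsilon\to0$, their joint subdensity given $Z=z$ is uniformly $za\epsilon^2+O(\epsilon^3)$ on $\{B=1\}$, and $z^2\epsilon^2+O(\epsilon^3)$ on $\{I=1,B=0\}$. Hence, for $t\in(t_1,t_2)$,

$$\mathbb E\{B-q(t)\}^2\sim\epsilon^2\frac{a\zeta_1\zeta_2}{a\zeta_1+\zeta_2}.$$

Choose $N=\lceil\epsilon^{-3/2}\rceil$. Since $\operatorname{Var}\{m(Z)\}=O(\epsilon^4)$, we have $\operatorname{Var}(B_+)\sim N\epsilon^2a\zeta_1$.

Among the first $\lfloor\epsilon^{-5/4}\rfloor$ members, the number with nonfatal event 1 is fully observed. Given $Z$, it is binomial with mean asymptotic to $Z\epsilon^{-1/4}$. Thresholding this count gives an estimate $\widehat Z$ with $\mathbb P(\widehat Z\ne Z\mid Z)\to0$. For any later member, use the prediction $I_j\mathbf 1(\widehat Z=1)$. Conditional independence gives

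$$\begin{aligned}\mathbb E(B_j-q_j^-)^2&\le\mathbb P(I=1,B=0,Z=1)+\mathbb P(B=1,Z=M)+o(\epsilon^2)\\&\le\epsilon^2\{1+aM^{-1/2}+o(1)\}.\end{aligned}$$

The initial members contribute $o(N\epsilon^2)$ to (A.4). Since $\zeta_1\ge1$, combining (A.2) and (A.4) gives

$$\liminf_{\epsilon\to0}\frac{\mathcal V}{\mathcal B}\ge\frac{1+o_p\,\zeta_2/(a\zeta_1+\zeta_2)}{1+o_p(M^{-1/4}+M^{-1/2})}.$$

As $M\to\infty$, we have $\zeta_1\to1$ and $\zeta_2\ge M^{1/2}$. The right side therefore tends to $1/p$. ∎

## Appendix D. Proof of Theorem 5

Standardize the scores to have mean zero and variance one. Put $J_j=\mathbf 1(C_j=\tau)$, $\varepsilon_j=B_j-m(Z)$ and $P_+=\mathbb P(n>0)$. Without partial histories, $\mathcal A_j[q_j]=J_jB_j/p$. Hence

$$\mathcal V=\rho\,\mathbb E(n^2)/p^2+N(1-\rho)/p.$$

Define

$$T^*=\frac{N\,m(Z)\mathbf 1(n>0)}{P_+}+\frac1p\sum_jJ_j\varepsilon_j.$$

This variable has mean zero and variance $\rho N^2/P_++N(1-\rho)/p$.

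Let $T$ be unbiased. On $\{n=0\}$ it depends only on the censoring times, and on $\{J_j=0\}$ it does not depend on $\boldsymbol Y_j$. Therefore

$$\mathbb E\{T\,m(Z)\mathbf 1(n>0)\}=\mathbb E\{T\,m(Z)\}=\mathbb E\{B_+m(Z)\}=N\rho,$$

$$\mathbb E(TJ_j\varepsilon_j)=\mathbb E(T\varepsilon_j)=\mathbb E(B_+\varepsilon_j)=1-\rho.$$

Thus $\operatorname{Cov}(T,T^*)=\operatorname{Var}(T^*)$, and the Cauchy–Schwarz inequality gives $\mathcal B\ge\operatorname{Var}(T^*)$. The coefficients of $1-\rho$ in $\mathcal V$ and $\operatorname{Var}(T^*)$ agree. The coefficients of $\rho$ have ratio $P_+\mathbb E(n^2)/(Np)^2\ge1$. This proves the bound.

Under independent censoring, $n$ is binomial, which gives the stated expression. By symmetry,

$$\frac{N\,\mathbf 1(n>0)}{nP_+}\sum_jJ_jB_j$$

is unbiased. Its variance tends to $N^2/P_+$ as $\rho\to1$, so the bound is approached.

Finally, put $x=-N\log(1-p)$. Then $(1-p)^N=e^{-x}$ and $Np/(1-p)=N(e^{x/N}-1)\ge x$. The bound is therefore at most $(1+1/x)(1-e^{-x})$, with equality in the limit $N\to\infty$ at fixed $x$. This function is maximized at the positive root of $e^x=1+x+x^2$, which is $x=1.793\ldots$, and its value there is $1.2984\ldots$ ∎
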